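# Isoperimetry in the Tails of Dirichlet Distributions with Parameters at Least One: the Lightest Coordinate Is Extremal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a Dirichlet distribution with $n\ge3$ real parameters, whose sum is $\alpha$ and whose minimum is $a\ge1$. We prove that among all events of a given probability $p\le p_*$, the Fisher–Rao perimeter is minimized exactly by the upper tail events of a lightest coordinate. The threshold $p_*$ is explicit. It exceeds $10^{-4}$ in every dimension and tends to $1/2$ as $a\to\infty$. For all $p\le1/2$, the same events are optimal within a factor $e^{2/(9a)}$. It follows that the upper tail of every 1-Lipschitz functional, centered at its median and shifted by $1/(a\sqrt\alpha)$, is dominated by a single Beta tail. In particular, the perturbed Kullback–Leibler (KL) bounds for Beta distributions extend to nonlinear functionals.

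## 1 Introduction

Let $X\sim\mathrm{Dir}(a_1,\dots,a_n)$, with the coordinates labelled so that
$$a\triangleq a_1=\min_i a_i,\qquad \alpha\triangleq\sum_i a_i,\qquad b\triangleq\alpha-a .$$
The marginal $X_1\sim\mathrm{Beta}(a,b)$ is well understood. With $\mathrm{kl}$ the binary KL divergence, Henzi and Dümbgen [9] proved that
$$\log\mathbb P(X_1\ge u)\le-(\alpha-\eta)\,\mathrm{kl}\Big(\frac{a-\eta}{\alpha-\eta},u\Big),\qquad u\ge\frac{a-\eta}{\alpha-\eta},\tag{1}$$
for $a\ge1$ and $\eta=1+\frac{a-1}{b+1}$. Perrault [15] read $\eta$ as a perturbation of the base measure, enlarged it, and carried the resulting bound over to the weighted sums $\sum_i f_iX_i$.

Many quantities computed from a Dirichlet posterior are not weighted sums. Examples are the distance to a model and the maximum of a family of means. Their natural regularity is Lipschitz continuity for the Fisher–Rao distance, which we normalize as
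$$\operatorname{dist}(P,P')\triangleq\arccos\sum_i\sqrt{P_iP_i'} .$$
For instance, $P\mapsto\arcsin\sqrt{\sum_i f_iP_i}$ is 1-Lipschitz for every $f\in[0,1]^n$, and so is any supremum of such maps.

For these functionals, the available tools are much coarser than (1), as Table 1 shows. When $a$ is large, $\arcsin\sqrt{X_1}$ has variance close to $1/(4\alpha)$, so the curvature bound in the table misses half of the exponent.

| Functionals | Parameters | Type of bound |
|---|---|---|
| linear | all | sub-Gaussian [11], KL [16], perturbed KL [15] |
| linear | large at both extremes of $f$ | two-sided Gaussian [5] |
| 1-Lipschitz | all | log-Sobolev, with a non-sharp constant [18] |
| 1-Lipschitz | $a\ge1/2$ | $e^{-(\alpha-1)r^2}$ at distance $r$ from the median, from curvature [1] |
| 1-Lipschitz | $a\ge1$, $n\ge3$ | the tail of $X_1$, up to a shift $1/(a\sqrt\alpha)$ (Corollary 3.4) |

*Table 1: Tail bounds for functionals of a Dirichlet vector.*

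This raises a question behind the passage from Beta to Dirichlet in [15]: is a Beta marginal the worst case among *all* Lipschitz functionals? This is an isoperimetric problem.

Our first result, Theorem 3.1, solves it in the tails when $a\ge1$ and $n\ge3$. For $p\le p_*$, the events of probability $p$ and least perimeter are exactly the sets $\{X_i\ge u\}$ with $a_i=a$. The threshold is defined by a perturbed KL divergence, and
$$p_*\ge\max\big(10^{-4},\ \tfrac12-\tfrac32a^{-1/6}\big).$$
The statement can fail at $p=1/2$. Our second result, Corollary 3.4, is the last line of Table 1, and it holds on the whole upper tail. The assumption $a\ge1$ covers the Bayesian bootstrap and every posterior obtained from a uniform prior.

The closest earlier work is Viana's solution of the isoperimetric problem in real projective space [20], which covers $a_1=\dots=a_n=1/2$. For other half-integer parameters it gives a lower bound. That bound is not sharp in the tails when $a\ge1$, because the small projective minimizers are balls, which correspond to $a=1/2$. Two related results concern other measures: Barchiesi and Julin [2] treat symmetric Gaussian sets of mass close to one, and Cabré and Ros-Oton [6] treat monomial weights in flat space.

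We use none of these three theorems, but we borrow the test fields of do Carmo, Ritoré and Ros [7] and Viana [20]. Turning a second variation into a differential inequality for the profile goes back to Bavard and Pansu [3]; see also [4, 12]. What is new here is a dichotomy: either a minimizer is a tail event of a sum of coordinates, or the profile has a large, explicit curvature.

### 1.1 Notation and preliminaries

Throughout, $n\ge3$ and $a\ge1$. We set
$$k_i\triangleq2a_i-1,\quad k\triangleq2a-1,\quad m\triangleq2b-1,\quad d\triangleq k+m=2\alpha-2,\quad D\triangleq d+1 .$$
Then $k_i\ge k\ge a\ge 1$ and $m\ge2k+1$.

The map $x_i=\sqrt{X_i}$ identifies the open simplex with $M\triangleq\{x\in S^{n-1}:x_i>0\ \forall i\}$, and $\operatorname{dist}$ with the spherical distance. The law $\mu$ of $x$ has density $w\propto\prod_ix_i^{k_i}$.

The perimeter $\mathrm{Per}(E)$ is the infimum of $\liminf\int|\nabla f_j|\,d\mu$ over smooth $f_j:M\to[0,1]$ tending to $\mathbf 1_E$ in $L^1(\mu)$. Equivalently, it is the integral of $w$ over the reduced boundary of $E$ in $M$. Sets are identified up to null sets. The *profile* is
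$$I(p)\triangleq\inf\{\mathrm{Per}(E):\mu(E)=p\}=I(1-p).$$

**Beta sets.** A *Beta set* is an event $\{\sum_{i\in U}X_i\ge u\}$ with $\emptyset\ne U\subsetneq[n]$. Put $k'=2\sum_{i\in U}a_i-1\in[k,m]$, $m'=d-k'$ and $u=\sin^2\phi$. Its perimeter is the density of the angle at $\phi$:
$$j_{k'}(\phi)=\frac{2\Gamma(\alpha)}{\Gamma(\frac{k'+1}2)\Gamma(\frac{m'+1}2)}\sin^{k'}\!\phi\,\cos^{m'}\!\phi .$$
Its mean curvature is $h=-j_{k'}'/j_{k'}=m'\tan\phi-k'\cot\phi$, and
$$K_{k'}\triangleq\frac{dh}{d\phi}=\frac{k'}{\sin^2\phi}+\frac{m'}{\cos^2\phi}=2d+h(\tan\phi-\cot\phi).\tag{2}$$
We use $h$ as the parameter, and write $\hat J_{k'}(h)$ for the perimeter. Then
$$\ell_{k'}(h)\triangleq\log\frac{\hat J_{k'}(0)}{\hat J_{k'}(h)}=\int_0^h\frac{s\,ds}{K_{k'}(s)}=(\alpha-1)\,\mathrm{kl}\Big(\frac{k'}d,u\Big).\tag{3}$$

Write $\ell=\ell_k$, and let $J(p)$ be the perimeter of the event $\{X_1\ge u\}$ of probability $p$. We have $I\le J$, $J'=h$ and $JJ''=-K_k$. For $k'=k$ and $h\ge0$, put $v\triangleq m\tan^2\phi$ and $y\triangleq v-k\ge0$. Then
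$$h^2=\frac{my^2}v,\qquad K_k=\frac{(d+y)(2k+y)}v,\qquad\frac{d\ell}{dy}=\frac{my}{2v(d+y)}.\tag{4}$$

**Standard facts.** We use the following results. They only involve the interior of $M$, where $w$ is smooth and positive.

**(F1)** Minimizers exist for each $p$, and $I$ is lower semicontinuous. This follows from local BV compactness, since $\mu$ is finite.

**(F2)** The boundary in $M$ of a minimizer consists of a smooth hypersurface $\Sigma$, which carries the perimeter, and a relatively closed singular set of codimension at least 8 [13]. On each compact subset of $M$, there are Lipschitz functions with values in $[0,1]$ that vanish near the singular set, tend to 1 a.e. on $\Sigma$, and have gradients tending to 0 in $L^2(\Sigma)$ [14, 19].

Let $N$ be the inner unit normal of $\Sigma$, let $A=-dN$ be the shape operator, and put
$$\kappa_i\triangleq N_i/x_i,\qquad W\triangleq|A|^2+\sum_ik_i\kappa_i^2 .$$
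We write $\langle\cdot\rangle$ for the average over $\Sigma$ with weight $w$.

**(F3)** The weighted mean curvature $h=\operatorname{tr}A-\sum_ik_i\kappa_i$ is constant on $\Sigma$. Under a deformation with normal speed $f\in C_c^\infty(\Sigma)$, the volume $V$ and the perimeter $P$ satisfy [4, 17]
$$V'=-P\langle f\rangle,\qquad P'=hV',\qquad P''-hV''=P\,Q(f),\qquad Q(f)\triangleq\big\langle|\nabla f|^2-(W+d)f^2\big\rangle .$$
Here we used that $(\mathrm{Ric}-\nabla^2\log w)(N,N)=d+\sum_ik_i\kappa_i^2$.

## 2 A dichotomy for isoperimetric sets

In this section, we study one minimizer through its second variation. The test functions we need do not vanish at the faces of the simplex. The assumption $a\ge1$ gives the faces zero capacity, so no boundary regularity is required.

Let $\Delta=\Delta_\Sigma+\nabla\log w\cdot\nabla$ be the weighted Laplacian of $\Sigma$, and let $\Pi=\mathrm{Id}-xx^\top-NN^\top$. We view $A$ as a symmetric $n\times n$ matrix with $Ax=AN=0$. Then $\nabla x_i=\Pi e_i$, $\nabla N_i=-Ae_i$, and
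$$\Delta x_i-\frac{k_i}{x_i^2}\,x_i=-d\,x_i+hN_i,\qquad\Delta N_i-\frac{k_i}{x_i^2}\,N_i=hx_i-WN_i.\tag{5}$$
These follow from the classical identities
$$\Delta_\Sigma x=-(n-2)x+(\operatorname{tr}A)N,\qquad \Delta_\Sigma N=-\nabla\operatorname{tr}A-|A|^2N+(\operatorname{tr}A)x,$$
together with $\nabla\log w=\sum_jk_j\Pi e_j/x_j$ and, since $h$ is constant, $\nabla\operatorname{tr}A=-\sum_jk_j(A+\kappa_j\Pi)e_j/x_j$.

Let $\mathcal H$ be the space of bounded, locally Lipschitz functions on $\Sigma$ with $\langle|\nabla f|^2\rangle<\infty$.

**Lemma 2.1.**

*(i) For some $c>0$, the function $I(p)+cp^2$ is concave on $[0,1]$.*

*(ii) Suppose that $I$ has a second-order Taylor expansion at $p\in(0,1)$, and put $K\triangleq-I(p)I''(p)$. For every minimizer of probability $p$, we have $h=I'(p)$ and $\langle W\rangle<\infty$, the hypersurface $\Sigma$ is connected, and*
$$Q(f)\ge-K\langle f\rangle^2\qquad\text{for all }f\in\mathcal H.\tag{6}$$
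*In particular, $K\ge d$.*

*Proof.* We first build cutoffs. By (5) and $k_i\ge1$,
$$\Delta\log x_i=1-d+h\kappa_i+\kappa_i^2+\frac{k_i-1}{x_i^2}\ge-d-\frac{h^2}4 .$$
So $\Lambda=-\sum_i\log x_i\ge0$ satisfies $\Delta\Lambda\le C$, and its sublevel sets are compact in $M$. Integrating by parts, with (F2) at the singular set,
$$\big\langle|\nabla\Lambda|^2\mathbf 1_{\Lambda<T}\big\rangle=\big\langle(T-\Lambda)_+\Delta\Lambda\big\rangle\le CT .$$
Multiplying $(1-\Lambda/T)_+$ by the functions in (F2), we get Lipschitz functions $\chi_j:\Sigma\to[0,1]$ with compact support, $\chi_j\to1$ a.e., and $\langle|\nabla\chi_j|^2\rangle\to0$.

*(i)* Smoothing $\chi_j$ for large $j$ gives $f\in C_c^\infty(\Sigma)$ with $\langle f\rangle>0$ and $Q(f)<-\frac d2\langle f\rangle^2$. By (F3), $I$ is touched from above at each $p\in(0,1)$ by a smooth function with second derivative less than $-d/(2\max J)$. Take $c=d/(4\max J)$. Then $I+cp^2$ minus an affine function has no interior local minimum. With lower semicontinuity, this gives concavity.

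*(ii)* Along any deformation, $P\ge I(V)$, with equality initially. Hence $h=I'(p)$, and (6) holds for compactly supported $f$. Taking $f=\chi_j$, Fatou's lemma gives $\langle W\rangle<\infty$. Taking $f\chi_j$ then gives (6) on $\mathcal H$.

If $\Sigma$ were disconnected, a nonzero locally constant function of mean zero would violate (6). Finally, $f=1$ gives $K\ge d$. ∎

The next lemma is the core of the paper. It compares $Q$ with the perturbed forms
$$Q_{ij}(f)\triangleq Q(f)+\big\langle(k_ix_i^{-2}+k_jx_j^{-2})f^2\big\rangle .$$
Moving mass between coordinates $i$ and $j$ does not preserve $\mu$, but it does produce an element of the kernel of $Q_{ij}$. Unless that element vanishes, it forces $Q_{ij}\ge0$. We can then sum test functions along each row $i$ and discard the off-diagonal terms. This shows that a minimizer which is not a Beta set leans towards at least two coordinates, and that doing so makes $K$ large.

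**Lemma 2.2.** *In the setting of Lemma 2.1(ii), assume that $h=I'(p)>0$. Then either every minimizer of probability $p$ is a Beta set, or*
$$K\ge K_\sharp(h)\triangleq2\Big(D+\frac{h^2}D\Big)\frac{2k+y}{2k+2+y},$$
*where $y$ is determined by $h$ through (4).*

*Proof.* Let $E$ be a minimizer that is not a Beta set.

**Step 1: merging coordinates.** Put $f_{ij}=x_iN_j-x_jN_i$. Suppose that $f_{ij}\equiv0$ for some $i\ne j$. Then the distributional derivative of $\mathbf 1_E$ along the rotation of the $(i,j)$-plane vanishes. So $E$ depends on $(X_i,X_j)$ only through $X_i+X_j$.

Merging these coordinates gives a Dirichlet distribution with the same $\alpha$ and with parameters at least $a$. Sets of the merged model lift with the same probability and perimeter. Thus the image of $E$ is a minimizer there, and its deformations still satisfy $P\ge I(V)$. The proof of Lemma 2.1(ii) therefore applies to it, with the same $h$ and $K$.

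We repeat this as long as possible. If only two coordinates remained, the connected set $\Sigma$ would be one point and $E$ would be a Beta set. So we may assume that at least three coordinates remain, and that $f_{ij}\not\equiv0$ for all $i\neq j$. We keep the original values of $k$, $m$ and $y$.

**Step 2: the forms $Q_{ij}$.** Let $L_{ij}=\Delta+W+d-k_ix_i^{-2}-k_jx_j^{-2}$, where $i=j$ is allowed. By (5),
$$\begin{aligned}L_{ij}(x_iN_j)&=h(x_ix_j+N_iN_j)-2A_{ij},\\ L_{ij}(N_iN_j-x_ix_j)&=(d-W)(x_ix_j+N_iN_j)+2(A^2-\Pi)_{ij}.\end{aligned}\tag{7}$$
Let $g,g'$ lie in the span of $x_iN_j$, $x_jN_i$ and $N_iN_j-x_ix_j$. Since $\langle W\rangle<\infty$, we have $g\in\mathcal H$, $g/x_i$ and $g/x_j$ in $L^2$, and $L_{ij}g\in L^1$. The cutoffs $\chi_j$ then justify $Q_{ij}(g,g')=-\langle g'L_{ij}g\rangle$.

Let $i\ne j$. The right side of the first line of (7) is symmetric, so $L_{ij}f_{ij}=0$. We claim that $Q_{ij}\ge0$ on the span. If $Q_{ij}(g)<0$, then $g$ and $f_{ij}$ span a plane on which $Q_{ij}\le0$. On that plane $Q$ is negative definite. The plane contains a nonzero function of mean zero, which contradicts (6).

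**Step 3: summing along a row.** Fix $i$ and $\sigma,\beta\in\mathbb R$, and put $g_j=\sigma(N_iN_j-x_ix_j)+\beta x_iN_j$. The vector $(g_j)_j$ lies in the span of $x$ and $N$, so $A$ and $\Pi$ annihilate it. By (7),
$$\sum_jg_jL_{ij}g_j=\big(\sigma(d-W)+\beta h\big)g_i .$$
Discarding the terms $j\ne i$ by Step 2, and using (6) for $j=i$, we get
$$2k_i\big\langle g_i^2/x_i^2\big\rangle-K\langle g_i\rangle^2\le\big\langle(\sigma(W-d)-\beta h)\,g_i\big\rangle.\tag{8}$$
Write $\xi_i=\langle x_i^2\rangle$, $\nu_i=\langle N_i^2\rangle$ and $\rho_i=\langle x_iN_i\rangle$. The choice $(\sigma,\beta)=(0,1)$ gives
$$K\rho_i^2\ge h\rho_i+2k_i\nu_i.\tag{9}$$
The cutoffs also give $\langle\Delta x_i^2\rangle=0$ and $\langle N_i\Delta x_i-x_i\Delta N_i\rangle=0$. By (5), these read
$$D\xi_i=h\rho_i+k_i+1-\nu_i,\qquad\big\langle(W-d)x_iN_i\big\rangle=h(\xi_i-\nu_i).\tag{10}$$

**Step 4: at least two of the $\rho_i$ are positive.** No $\rho_i$ is zero: otherwise (9) gives $N_i\equiv0$, and then (5) gives $h=0$. Put $\beta_i=(\xi_i-\nu_i)/\rho_i$. Since $x$ and $N$ are orthonormal, $\sum_i\rho_i=\sum_i\rho_i\beta_i=0$.

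Apply (8) with $(\sigma,\beta)=(1,\beta_i)$, for which $\langle g_i\rangle=0$, and sum over $i$. Using (10) and $\sum_i(N_i^2-x_i^2)=0$, we find, for every index $i_0$,
$$\sum_i2k_i\big\langle x_i^2(\kappa_i^2+\beta_i\kappa_i-1)^2\big\rangle\le h\sum_i\rho_i\beta_i^2=h\sum_i\rho_i(\beta_i-\beta_{i_0})^2 .$$
Suppose that $\rho_{i_0}$ is the only positive one. Then the right side is nonpositive, so both sides vanish. Hence all $\beta_i$ are equal, and all $\kappa_i$ are roots of one quadratic polynomial. As $\Sigma$ is connected, each $\kappa_i$ is constant. There are at least three of them, so two coincide. This means $f_{ij}\equiv0$, contrary to Step 1.

**Step 5: the bound on $K$.** Put $c=D^2/(D^2+h^2)$, $s=1-c$ and $K_0=D/c=D+h^2/D$. We have $\sum_i(\sqrt s\,x_i+\sqrt c\,N_i)^2=1$. By Step 4, some index $i$ therefore satisfies $\rho_i>0$ and
$$s\xi_i+2\sqrt{sc}\,\rho_i+c\nu_i\le\tfrac12.\tag{11}$$
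Let $\omega=\nu_i/\rho_i^2$. By Cauchy–Schwarz, $\omega\xi_i\ge1$. Since $0\le\nu_i\le1$, the first identity in (10) gives
$$\xi_i/\rho_i\ge h/D,\qquad h\nu_i/\rho_i=\omega h\rho_i\ge D-(k_i+1)\omega .$$
Multiply (11) by $2h/\rho_i$, and use $s=ch^2/D^2$:
$$\frac h{\rho_i}\ge2c\Big(\frac{h^4}{D^3}+\frac{2h^2}D+D\Big)-2c(k_i+1)\omega=2K_0-2c(k_i+1)\omega .$$
Also, (11) gives $\nu_i\le1/(2c)$, so $1/\rho_i\ge\sqrt{2c\omega}$.

Now (9) says that $K\ge h/\rho_i+2k_i\omega$. Put $\zeta=c\sqrt{2\omega}$. Since $c-sk_i\le2c-1\le c^2$, the two lower bounds on $1/\rho_i$ give
$$K\ge2K_0-\zeta^2\qquad\text{and}\qquad K\ge\frac{h\zeta}{\sqrt c}+\frac{k\zeta^2}{c^2}.$$
Let $q=k+1+y/2$, so that $K_\sharp=2K_0(1-1/q)=K_0(2k+y)/q$. If $\zeta^2\le2K_0/q$, the first inequality concludes. Otherwise, the second one, with $c^{-2}\ge1+2h^2/D^2$ and (4), gives
$$K\ge\frac{K_0}q\Big[2k+y\Big(\sqrt R+\frac{4kmy}{vD^2}\Big)\Big],\qquad R\triangleq\frac{2qm}{vD}.$$
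Since $D\le2m$, we have
$$vD(1-R)=(k+1)v-(k+2)m\le(k+1)y\le 4kmy/D .$$
As $\sqrt R\ge\min(R,1)$, the factor multiplying $y$ is at least 1. Thus $K\ge K_\sharp$. ∎

## 3 Beta extremality and perturbed-KL for Lipschitz functionals

In this section, we integrate Lemma 2.2, comparing $I$ and $J$ at equal slopes. Once $h$ is moderately large, $K_\sharp$ exceeds $K_k$. So along a range of slopes where the minimizers are not Beta sets, $I$ gains on $J$. Proposition 5.1 shows that at slope zero, $I$ is behind by only a factor $e^{O(1/a)}$. Since $I\le J$, the two profiles must soon coincide.

Let $u_0\triangleq\frac{a-1/2}{\alpha-1}=k/d$. Define $u_*\in(u_0,1)$ and $p_*$ by
$$(\alpha-1)\,\mathrm{kl}(u_0,u_*)=5(2a-1)^{-1/3},\qquad p_*\triangleq\mathbb P(X_1\ge u_*).$$

**Theorem 3.1.** *Let $X\sim\mathrm{Dir}(a_1,\dots,a_n)$, with $n\ge3$ and $a=a_1=\min_ia_i\ge1$.*

*(i) For $0<p\le p_*$, we have $I(p)=J(p)$. The minimizers of probability $p$ are exactly the events $\{X_i\ge u\}$ of that probability with $a_i=a$.*

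*(ii) For $0<p\le1/2$, we have $e^{-2/(9a)}J(p)\le I(p)\le J(p)$.*

*(iii) The threshold satisfies $p_*\ge\max\big(10^{-4},\ \frac12-\frac32a^{-1/6}\big)$.*

*Proof.* Point (iii) is Proposition 5.2(iv).

**Parametrization by the slope.** For $h\ge0$, put $\mathcal L_I(h)=\max_{p\in[0,1]}(I(p)-hp)$, and define $\mathcal L_J$ in the same way. By Lemma 2.1(i), the maximizer $p(h)$ is unique, Lipschitz and nonincreasing, with $p(0)=1/2$. Moreover, $\mathcal L_I'=-p$.

The function $\hat I(h)\triangleq I(p(h))=\mathcal L_I(h)+hp(h)$ is locally Lipschitz, with $\hat I'=hp'$ a.e. Since $(\mathcal L_I/h)'=-\hat I/h^2$, and likewise for $J$,
$$\mathcal L_I(h)=h\int_h^\infty\frac{\hat I(s)}{s^2}\,ds,\qquad\mathcal L_J(h)=h\int_h^\infty\frac{\hat J_k(s)}{s^2}\,ds\qquad(h>0).\tag{12}$$
For almost every $h$, either $p'(h)=0$ or $p'(h)<0$. In the first case, $\hat I'(h)=0$. In the second case, $I$ has a second-order expansion at $p(h)$, with $I'=h$ and $I''=1/p'(h)$, so that $\hat I'=-h\hat I/K$. Since $K\ge d$, the function $\hat I$ never vanishes.

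**Comparison at equal slopes.** Define
$$\Theta\triangleq\log(\hat I/\hat J_k),\qquad\delta\triangleq1-K_k/K_\sharp .$$
Let $\mathcal G$ consist of $0$ and of those $h$ for which $\hat I(h)=\hat J_{k'}(h)$ for the index $k'$ of some Beta set. This set is closed.

If $h\notin\mathcal G$ and $p'(h)<0$, no minimizer at $p(h)$ is a Beta set, since it would have mean curvature $h$ and perimeter $\hat I(h)$. Lemma 2.2 then gives $K\ge K_\sharp$. By (3), it follows that $\Theta'\ge\delta\,\ell'$ almost everywhere outside $\mathcal G$. With $h'=\max(\mathcal G\cap[0,h])$, we get
$$\Theta(h)\ge\Theta(h')+\int_{h'}^h\delta\,d\ell.\tag{13}$$
Propositions 5.1 and 5.2(i) give $\Theta\ge-\varepsilon\ge-7/(72k)$ on $\mathcal G$. Proposition 5.2(iii) gives $\int\delta_-\,d\ell\le1/(8k)$. Note that $\frac7{72}+\frac18=\frac29$.

**Proof of (ii).** By (13), $\Theta\ge-\gamma$ everywhere, with $\gamma=2/(9k)\le2/(9a)$. By (12), $\mathcal L_I\ge e^{-\gamma}\mathcal L_J$. For $p\le1/2$, concavity gives
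$$I(p)=\inf_{h>0}\big(\mathcal L_I(h)+hp\big)\ge e^{-\gamma}\inf_{h>0}\big(\mathcal L_J(h)+hp\big)\ge e^{-\gamma}J(p).$$

**Proof of (i).** Define $h_1$ and $h_*$ by $\ell(h_1)=\frac43k^{-1/3}$ and $\ell(h_*)=5k^{-1/3}$, so that $h_*=J'(p_*)$. By Proposition 5.2(iii), some $h_2\in(h_1,h_*)$ satisfies $\int_{h_1}^{h_2}\delta\,d\ell\ge2/(9k)$. By Proposition 5.2(ii), $\delta>0$ on $[h_1,\infty)$, and $\Theta\ge0$ on $\mathcal G\cap[h_1,\infty)$.

Let $h\ge h_2$. If $h'\ge h_1$, both terms on the right of (13) are nonnegative. If $h'<h_1$, their sum is at least $-\frac7{72k}-\frac1{8k}+\frac2{9k}=0$. So $\hat I\ge\hat J_k$ on $[h_2,\infty)$, and (12) gives
$$\mathcal L_J(h)\le\mathcal L_I(h)=I(p(h))-hp(h)\le J(p(h))-hp(h)\le\mathcal L_J(h).$$
All these are equalities. Hence $J'(p(h))=h$ and $I(p(h))=J(p(h))$. Thus $I=J$ on an open interval containing $(0,p_*]$.

For $p\le p_*$, Lemma 2.2 now applies with $K=K_k(h)<K_\sharp(h)$. So every minimizer is a Beta set, and its index satisfies $\hat J_{k'}(h)=\hat J_k(h)$. Proposition 5.2(ii) forces $k'=k$. This means that $U=\{i\}$ with $a_i=a$. ∎

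**Remark 3.2 (the threshold).** Point (i) can fail at $p=1/2$. For $\mathrm{Dir}(1,1,1,1)$, we have $J(1/2)=1.529\ldots$, while $\{X_1+X_2\ge1/2\}$ has perimeter $3/2$.

On the other hand, the constant $10^{-4}$ comes from estimates that are uniform in all parameters. For $a=1$ and all sufficiently large $b$, point (i) holds for every $p\le1/20$. Indeed, when $k=1$, the proof of Proposition 5.2(ii) only needs $y\ge4$. As $b\to\infty$, we have $\varepsilon\to\frac12\log(\pi/e)<0.073$ and, locally uniformly in $y$,
$$\int_0^y\delta\,d\ell\longrightarrow\frac14\Big(y-4\log(1+y)+\frac{3y}{1+y}\Big).$$
The limit is nonpositive on $[0,4]$. It exceeds $0.082$ at $y=2\log20-1$, which is the limiting value of $y$ at $p=1/20$. So (13) concludes as before.

**Remark 3.3.** When all $a_i=1$, the weighted space $M$ is the quotient of $\mathbb{CP}^{n-1}$ by its torus, and $\{X_1\ge u\}$ is a geodesic ball. So, in every dimension, geodesic balls are the only minimizers among torus-invariant regions of a given relative volume at most $10^{-4}$. This agrees with Berger's conjecture on projective spaces, recalled in [20].

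The minimizers in Theorem 3.1(i) are nested. We can therefore integrate the inequality across the level sets of a function without any loss.

**Corollary 3.4.** *Under the assumptions of Theorem 3.1, let $F$ be 1-Lipschitz for $\operatorname{dist}$. Let $m_F$ be a median of $F(X)$, and let $u_{1/2}$ be the median of $\mathrm{Beta}(a,b)$. Write $\phi(u)=\arcsin\sqrt u$.*

*(i) If $u_*\le u'\le u<1$ and $\mathbb P(F(X)>s)\le\mathbb P(X_1\ge u')$, then*
$$\mathbb P\big(F(X)>s+\phi(u)-\phi(u')\big)\le\mathbb P(X_1\ge u).$$

*(ii) For every $u\in[u_{1/2},1)$,*
$$\mathbb P\Big(F(X)>m_F+\phi(u)-\phi(u_{1/2})+\frac1{a\sqrt\alpha}\Big)\le\mathbb P(X_1\ge u).$$

*In particular, both left sides obey the perturbed KL bound (1), and its refinement in [15], in their ranges of validity.*

For $F=\phi(X_1)$, equality holds in (i) with $s=\phi(u')$. It also holds in (ii) once the term $1/(a\sqrt\alpha)$ is removed.

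*Proof.* Let $G(s)=\mathbb P(F(X)>s)$. By the coarea formula, $-G'\ge I(G)$ a.e. Where $0<G(s)<1$, define $\Psi(s)$ by $\mathbb P(\phi(X_1)\ge\Psi(s))=G(s)$. Then $\Psi$ is nondecreasing, and $\Psi'\ge I(G)/J(G)$ a.e.

By Theorem 3.1(i), $\Psi'\ge1$ a.e. where $\Psi\ge\phi(u_*)$. This proves (i).

By Theorem 3.1(ii), $\Psi'\ge e^{-2/(9a)}$ a.e. where $\Psi\ge\phi(u_{1/2})$. Since $G(m_F)\le1/2$, point (ii) holds with the shift
$$(e^{2/(9a)}-1)\big(\phi(u_*)-\phi(u_{1/2})\big).$$
The first factor is at most $1/(4a)$. As a function of the angle, $\ell$ has its minimum $0$ at $\phi(u_0)$, and its second derivative is $K_k\ge d$. It is at most 5 at $\phi(u_*)$. It is at most $\varepsilon\le7/72$ at $\phi(u_{1/2})$, by $J(1/2)\ge I(1/2)$ and Propositions 5.1 and 5.2(i). So the second factor is at most $(\sqrt{10}+\sqrt{7/36})/\sqrt d\le4/\sqrt\alpha$. ∎

## 4 Conclusion

For Dirichlet distributions with parameters at least one, we identified all isoperimetric sets of probability at most $p_*$, in every dimension. This lets any upper tail bound for the lightest Beta marginal be applied to all Lipschitz functionals, at the cost of a small shift. Two cases remain unresolved here. Between $p_*$ and $1/2$, we determine the profile only within a factor $e^{2/(9a)}$. For parameters below one, our cutoff argument at the faces does not apply.

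## 5 Appendix

The first proposition supplies the starting value in (13). We use the localization lemma of Lovász and Simonovits [10, Lemma 2.5]:

> If $g_1,g_2$ are continuous integrable functions on $\mathbb R^r$ with positive integrals, then both have positive integrals along some segment, possibly reduced to a point, against the $(r-1)$-th power of a nonnegative affine function.

Localization was applied to Hessian metrics, with unspecified constants, in [8]. The change of variable below is the cube-root transform of Wilson and Hilferty [21].

**Proposition 5.1.** *We have $I(1/2)\ge I_0\triangleq\sqrt{2/\pi}\;\Gamma(\alpha)/\Gamma(\alpha-\frac12)$.*

*Proof.* Use coordinates $X_i\propto e^{\theta_i}$ with $\theta_n=0$. The density of $\theta$ is proportional to $e^{\sum a_i\theta_i}(\sum e^{\theta_i})^{-\alpha}$. Restrict it to a nondegenerate segment $\theta+t\beta$, multiply by a log-concave weight, and normalize. Call $\varrho(t)$ the resulting density, and $H(t)$ its distribution function. Let $\varsigma(t)$ be the speed of the segment for $\operatorname{dist}$. We claim that
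$$\varrho/\varsigma\ge2I_0\min(H,1-H).\tag{14}$$

It suffices to check this at an interior point, taken as $t=0$. Let $Y$ equal $\beta_i$ with probability proportional to $e^{\theta_i}$. Center $Y$, and rescale $t$ so that $\mathbb EY^2=1$. Then $\varsigma(0)=1/2$. With $Z(t)=\mathbb Ee^{tY}$, log-concavity gives $\varrho(t)\le\varrho(0)e^{\lambda t}Z(t)^{-\alpha}$ for some $\lambda\in\mathbb R$.

Put $\lambda_0=\mathbb EY^3/3$ and $z(t)=\int_0^te^{\lambda_0s}ds$. By Jensen's inequality,
$$Z''=\mathbb E[Y^2e^{tY}]\ge e^{3\lambda_0t}\ge2e^{2\lambda_0t}-e^{\lambda_0t}=(z^2/2)'' ,$$
so $Z\ge1+z^2/2$. If $\lambda\le\lambda_0$, then
$$1-H(0)\le\varrho(0)\int_0^\infty(1+z^2/2)^{-\alpha}dz=\varrho(0)/I_0 .$$
If $\lambda\ge\lambda_0$, the same bound holds for $H(0)$. This proves (14).

Now let $f:M\to[0,1]$ be smooth, with $\int|\nabla f|\,d\mu<\infty$, and let $f_0$ be its value at the median of $\varrho$. By (14),
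$$\int|\nabla f|\varrho\ge2I_0\int|f-f_0|\varrho\ge2I_0\int(f-f_0)(2f-1)\varrho .$$
The last expression is affine in $f_0\in[0,1]$. So the functions
$$2I_0f(2f-1)-|\nabla f|\qquad\text{and}\qquad2I_0(1-f)(1-2f)-|\nabla f|$$
cannot both have positive integrals against $\varrho$. Nor can both be positive at one point. By localization, one of them has a nonpositive integral against $\mu$. Letting $f\to\mathbf 1_E$ with $\mu(E)=1/2$ gives $\mathrm{Per}(E)\ge I_0$. ∎

**Proposition 5.2.** *Let $\delta=1-K_k/K_\sharp$, and let $h_1,h_*>0$ satisfy $\ell(h_1)=\frac43k^{-1/3}$ and $\ell(h_*)=5k^{-1/3}$.*

*(i) We have $\hat J_k(0)=I_0e^\varepsilon$ with $0<\varepsilon\le7/(72k)$. For $k'\in[k,m]$ and $h\ge0$, we have $\hat J_{k'}(h)\ge e^{-\varepsilon}\hat J_k(h)$.*

*(ii) For $h\ge h_1$, we have $\delta(h)>0$, and $\hat J_{k'}(h)>\hat J_k(h)$ for all $k'\in(k,m]$.*

*(iii) We have $\int_0^\infty\delta_-\,d\ell\le1/(8k)$ and $\int_{h_1}^{h_*}\delta\,d\ell>2/(9k)$.*

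*(iv) We have $p_*\ge\max(10^{-4},\frac12-\frac32a^{-1/6})$.*

*Proof.* *(i)* Define $\vartheta$ by $\Gamma(\frac{s+1}2)=\sqrt{2\pi}\,(s/2e)^{s/2}e^{-\vartheta(s)}$. Stirling's formula and the classical digamma bounds $0<\psi(z+\frac12)-\log z<1/(24z^2)$ give
$$\vartheta(\infty)=0,\qquad-\frac1{12s^2}<\vartheta'(s)<0 .$$
By substitution,
$$\log\hat J_{k'}(h)=\log I_0+\vartheta(k')+\vartheta(m')-\vartheta(d)-\ell_{k'}(h).\tag{15}$$
Since $m\ge2k$, we get $0<\varepsilon\le\frac1{12}(\frac1k+\frac1m-\frac1d)\le\frac7{72k}$.

At fixed $h\ge0$, the angle $\phi$ increases with $k'$. By (2) and (3), $K_{k'}\ge K_k$ and $\ell_{k'}\le\ell$. So (15) gives $\hat J_{k'}\ge I_0e^{-\ell}=e^{-\varepsilon}\hat J_k$.

*(ii)* By (4) and $\log(1+z)\ge2z/(2+z)$,
$$\ell\le\frac12\Big(y-k\log\big(1+\tfrac yk\big)\Big)\le\frac{y^2}{2(2k+y)}=\frac{kr^2}{1-r},\qquad r\triangleq\frac y{2k+y}=\frac h{\sqrt{h^2+4km}}.\tag{16}$$
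So $h\ge h_1$ implies $r\ge\frac23k^{-2/3}$. Put $r'=h/\sqrt{h^2+4k'm'}$. Then $r'^2\ge r^2k/k'$, and hence $k'^2r'^3\ge k^2r^3\ge8/27$.

At fixed $h$, we have $\partial_{k'}\phi=(\tan\phi+\cot\phi)/K_{k'}$. Differentiating the last expression in (3) gives
$$\partial_{k'}\ell_{k'}=-\frac12\log\frac{m'\tan^2\phi}{k'}+h\,\partial_{k'}\phi=-\operatorname{artanh}r'+r'\le-\frac{r'^3}3 .$$
By (15), $\partial_{k'}\log\hat J_{k'}\ge(\frac8{81}-\frac1{12})/k'^2>0$.

We turn to $\delta$. By (4),
$$\delta=\frac{\big[(m-k)y-2m\big]+(2m-D)y^2/D}{2vD+2my^2/D}.\tag{17}$$
From $m\ge2k+1$, we get $2m\le4(m-k)$, $D\le3(m-k)$ and $(2m-D)/(2m)\ge1/6$. Comparing the numerator and the denominator term by term,
$$\delta>\frac{y-4}{6(k+y)}\qquad\text{for }y\ge4.\tag{18}$$
Put $\tau=k^{1/3}\ge1$ and $\lambda=\tau\ell$. By (16) and $16\tau^3+32\ge48\tau$,
$$\frac{3\lambda-4}{3\lambda+4}\le\frac{3\tau y^2-16\tau^3-8y}{3\tau y^2+16\tau^3+8y}\le\frac{(y-4)(3\tau y+12\tau-8)}{3\tau y^2+16\tau^3+8y}.\tag{19}$$
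If $h\ge h_1$, then $\lambda\ge4/3$. So $y\ge4$ by (19), and $\delta>0$ by (18).

*(iii)* By (4), (17) and $v^2\ge4ky$,
$$\int\delta_-\,d\ell\le\int_0^\infty\frac{m\,\big(2m-(m-k)y\big)_+}{16kd^2}\,dy=\frac{m^3}{8kd^2(m-k)}\le\frac1{8k}.$$
The last step uses $(1+z)^2(1-z)\ge1$ for $z=k/m\le1/2$.

Next, $12\tau-8\le5\tau^2$, and
$$\tau^2(3\tau y^2+16\tau^3+8y)-(3\tau y+5\tau^2)(\tau^3+y)=3\tau(\tau^2-1)\,y(y-\tau)+11\tau^5>0,$$
because $y(y-\tau)\ge-\tau^2/4$. So for $\lambda\ge4/3$, (18) and (19) give
$$\frac{3\lambda-4}{3\lambda+4}\le\tau^2\,\frac{y-4}{k+y}\le6\tau^2\delta .$$
Therefore
$$\int_{h_1}^{h_*}\delta\,d\ell\ge\frac1{6k}\int_{4/3}^5\frac{3\lambda-4}{3\lambda+4}\,d\lambda=\frac{11-8\log(19/8)}{18k}>\frac{0.226}k>\frac2{9k}.$$

*(iv)* Since $k\le m$, (2) gives $K_k\le2d+h^2/m$. By (3), the derivative of $h^2$ with respect to $\ell$ is $2K_k$. Hence
$$h^2\le2dm\,(e^{2\ell/m}-1)\le4d\,\ell\,e^{2\ell/m}.$$
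Log-convexity of $\Gamma$ gives $\hat J_k(0)\ge I_0\ge\sqrt{d/\pi}$. Put $\gamma=1+1/m\le4/3$, and let $\bar\Phi$ be the standard Gaussian tail. Changing variable from $\phi$ to $\ell$,
$$p_*=\int_{5k^{-1/3}}^\infty\frac{\hat J_k(0)e^{-\ell}}h\,d\ell\ge\int_{5k^{-1/3}}^\infty\frac{e^{-\gamma\ell}}{\sqrt{4\pi\ell}}\,d\ell=\gamma^{-1/2}\,\bar\Phi\Big(\sqrt{10\gamma k^{-1/3}}\Big).$$
This is at least $\frac{\sqrt3}2\bar\Phi(\sqrt{40/3})>1.1\cdot10^{-4}$. Using $\bar\Phi(z)\ge\frac12-z/\sqrt{2\pi}$, $k\ge a$ and $m\ge3a$, it is also at least
$$\frac12-\frac1{4m}-\sqrt{5/\pi}\;k^{-1/6}\ge\frac12-\frac32a^{-1/6}.\qquad∎$$
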